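\documentclass[a4paper,11pt]{article}
\usepackage[scale=0.76]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Phase Transition in the Generalized Stochastic Block Model\\ with a Mean of Arbitrary Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We locate the eigenvalues above the bulk for a generalized stochastic block model with any number of communities, of any sizes. The mean is an arbitrary matrix of bounded norm, and the noise has independent entries of variance $O(1/N)$. The only other assumption is that the largest eigenvalue is bounded in probability. We show that the small entries of the noise can be replaced by an explicit diagonal potential, and we deduce a BBP-type transition. For a network with linearly many communities and logarithmic degrees, we compute the critical value, the spectral gap and the eigenvector overlap. The critical value is then governed by groups of vertices, and the criterion based on single vertices of large degree fails.
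\end{abstract}

\section{Introduction}\label{sec:intro}

Spectral clustering reads the communities of a network from the leading eigenvectors of its adjacency matrix. In a stochastic block model, this matrix is the sum of its mean, which carries the communities, and a noise with independent entries. Typically the leading eigenvector is informative only if the signal is strong enough to push an eigenvalue past all the others. The onset of this separation is the BBP transition, named after Baik, Ben Arous and P\'ech\'e \cite{BBP}.

Lee and Lee \cite{LL} proved such a transition for the generalized stochastic block model (GSBM) $M=H+\lambda uu^T$. In their setting there are two communities of size proportional to $N$, the variances of $H$ are constant on blocks, and all moments of $\sqrt N H_{ij}$ are bounded. They showed that the gap between the two largest eigenvalues opens at a critical value $\lambda_c$. They also proposed extensions to sparse matrices and to more communities.

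These two extensions interact. When the number of communities is comparable to $N$, the mean is no longer a perturbation of small rank. When the noise is sparse or heavy-tailed, it creates outliers of its own. If both occur, the outliers depend on how the irregular rows of the noise are placed relative to the mean. Neither the deterministic equation for the bulk nor the largest degree determines them.

\subsection*{Main contribution}

We allow the mean to be any symmetric matrix of bounded norm and the variances to be any numbers of size $O(1/N)$. The moment assumption of \cite{LL} is replaced by tightness of the largest row norm, which is necessary and sufficient for tightness of the largest eigenvalue. Theorem \ref{thm:main} locates all eigenvalues above the bulk, with multiplicity, by means of the matrix
\[
 \text{mean}\ +\ \text{large entries of the noise}\ +\ \text{diagonal matrix of weighted degrees}.
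\]
It also gives the critical strength of a rank-one signal added to such a model.

In Theorem \ref{thm:ex} we evaluate the result for $N/r$ communities of a fixed size $r$. In the dense case this contains the theorem of \cite{LL}, including almost sure convergence. When the degrees are of order $\log N$, the critical value is given by an $r$-dimensional variational problem, and below an explicit degree the overlap jumps at the transition. Proposition \ref{prop:group} shows that several vertices of one community together create an outlier more easily than any single vertex does.

\subsection*{Related works}

For dense noise, the transition with a fixed number of blocks was studied by Mergny, Ko and Krzakala \cite{MKK}, and general means were treated in \cite{AEKS,BM}. The closest result for a mean of arbitrary rank is due to Bandeira, Cipolloni, Schr\"oder and van Handel \cite{BCSH}, building on \cite{BH}. It compares the spectrum with that of a deterministic operator, and for a graph of degree $d$ it requires $d\gg(\log N)^4$. That comparison is false in general when $d\asymp\log N$.

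For deformations of bounded rank, Dumitriu, Flynn and Wang \cite{DFW} reached $d\gg\log N$ with constant variances. They list growing rank and $d\asymp\log N$ as open directions. Geng, He, Liu and Zou \cite{GHLZ} found sharp conditions for the classical transition at bounded rank when the variance matrix is stochastic. Both \cite{BCSH} and \cite{GHLZ} cover band matrices, which we do not.

For centered matrices with constant variances and $d\asymp\log N$, the outliers caused by large degrees were found by Alt, Ducatez and Knowles \cite{ADK} and by Tikhomirov and Youssef \cite{TY}. Outliers caused by entries of order one were analyzed by Diaconu \cite{Dia}. Our reduction is in the spirit of freeness over the diagonal \cite{ACDGM}, which concerns the bulk. Our variational problem resembles the one for the Anderson model in \cite{GM}. A jump of the overlap with a different cause, the shape of the density at the edge, is described in \cite{BBCR}.

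Several ideas in the proof have earlier sources. The matrix $B(z)$ in Section \ref{sec:proof} is a version of the Bethe Hessian \cite{SKZ}. Proposition \ref{prop:barrier} is a random counterpart of Lehner's formula \cite{Leh}; an inequality of this kind with $G=I$ was derived in \cite{ADK} from the non-backtracking estimate of \cite{BBK}. We prove it with a potential function, as in the barrier method \cite{BSS,SV,CT}. Lemma \ref{lem:expand} combines decoupling by random selection \cite{BT} with polynomial interpolation, which is used in another form in \cite{CGTH}.

\subsection*{Organization of the paper}

Section \ref{sec:main} contains the model and the main theorem. Section \ref{sec:ex} applies the theorem to small communities, and Section \ref{sec:proof} proves it. Section \ref{sec:concl} lists what remains open. Two estimates on the noise are proved in Appendix \ref{app:noise}, and the examples are analyzed in Appendix \ref{app:ex}.

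\section{Main Results}\label{sec:main}

Matrices are real, symmetric and $N\times N$ unless stated otherwise, and their dependence on $N$ is suppressed. We write $\preceq$ for the order of quadratic forms and $n_-(\cdot)$ for the number of negative eigenvalues.

\begin{defn}[Thin matrix]
A sequence of deterministic matrices of bounded norm is \emph{thin} if for every $t>0$ there is $c>0$ such that, for large $N$, at most $N^{1-c}$ eigenvalues exceed $t$ in modulus.
\end{defn}

Bounded matrices of rank at most $N^{1-c}$ are thin, and so is the sum of two thin matrices.

\begin{defn}[GSBM with a general mean]\label{def:model}
Let $K$ be a constant. We consider $M=A_0+A_1+H$, where
\begin{itemize}
\item $A_0$ is deterministic with $\|A_0\|\le K$, and $A_1$ is thin;
\item the entries $H_{ij}$, $i\le j$, are independent and centered, with $\E H_{ij}^2\le K/N$;
\item the rows of $H$ satisfy
\begin{equation}\label{eq:tight}
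 \max_i\sum_jH_{ij}^2\ \text{ is tight.}
\end{equation}
\end{itemize}
The eigenvalues of $M$ are denoted by $\lambda_1\ge\dots\ge\lambda_N$.
\end{defn}

Given the first two conditions, \eqref{eq:tight} is equivalent to tightness of $\lambda_1$; see Section \ref{sec:finish}. The rank of $A_0$ is unrestricted. The matrix $A_0$ determines the bulk, and the signal is placed in $A_1$.

Choose a cutoff $\eps=\eps_N$ such that
\begin{equation}\label{eq:cutoff}
 \eps\to0,\qquad \eps^2\log N\to\infty,\qquad \sum_{i,j}\P(|H_{ij}|>\eps)=o(\eps^2N).
\end{equation}
We show in Section \ref{sec:reduce} that one always exists. Write $H=H^\le+H^>$, where $H^>$ keeps the entries of modulus larger than $\eps$. Let $S$ be any deterministic matrix with
\[
 0\le S_{ij}\le K/N,\qquad \max_i\sum_j\big|S_{ij}-\E(H^\le_{ij})^2\big|\to0 .
\]

The bulk is described by the Dyson equation
\begin{equation}\label{eq:dyson}
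 G(z)^{-1}=z-A_0-\diag(Sg(z)),\qquad g_i(z):=G_{ii}(z).
\end{equation}
We use the following facts from \cite{HRS} and \cite[Proposition 2.1]{AEK}. For $\im z>0$, the equation has a unique complex matrix solution with negative definite imaginary part. It has the form $G(z)=\int(z-x)^{-1}V(dx)$, where $V$ is a measure with positive semidefinite values and $V(\R)=I$. The support of $V$ lies within distance $2\sqrt K$ of the spectrum of $A_0$.

Let $L$ be the maximum of this support. By uniqueness $G^T=G$. Hence for real $z>L$ the matrix $G(z)$ is real, $0\prec G(z)\preceq(z-L)^{-1}$, and each $g_i$ is decreasing. For such $z$ we define
\begin{equation}\label{eq:Delta}
 \Delta(z):=z-A_0-A_1-H^>-\diag\Big(\sum_j(H^\le_{ij})^2g_j(z)\Big)_{i=1}^N .
\end{equation}
Since the $g_j$ decrease, for $\eta>0$ we have
\begin{equation}\label{eq:slope}
 \Delta(z+\eta)\succeq\Delta(z)+\eta,\qquad G(z+\eta)^{-1}\succeq G(z)^{-1}+\eta .
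\end{equation}
The numbers
\[
 \nu_k:=\inf\{z>L:\ n_-(\Delta(z))<k\},\qquad 1\le k\le N,
\]
therefore list the points above $L$ where $\Delta$ is singular, followed by copies of $L$.

\begin{thm}\label{thm:main}
Let $M$ be as in Definition \ref{def:model}.
\begin{enumerate}
\item[(i)] As $N\to\infty$,
\[
 \max_{1\le k\le N}\big|\max(\lambda_k,L)-\nu_k\big|\to0\quad\text{in probability.}
\]
\item[(ii)] Let $A_1=\lambda uu^T$, with $\lambda\ge0$ fixed and $u$ a deterministic unit vector. Assume the Lindeberg condition $\max_i\sum_j\E(H^>_{ij})^2\to0$. Let $\mu_1\ge\dots\ge\mu_N$ be the numbers $\nu_k$ for $\lambda=0$, and set
\[
 \psi(z):=\langle u,G(z)u\rangle,\qquad \vartheta:=\inf\{z>L:\ \lambda\psi(z)\le1\}.
\]
Then (i) holds with $\nu_k$ replaced by the $k$-th largest of $\vartheta,\mu_1,\dots,\mu_N$.
\item[(iii)] If $\E|H_{ij}|^D\le C_DN^{-D/2}$ for every $D$, then the limits in (i) and (ii) hold almost surely, and $\mu_1-L\to0$ almost surely.
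\end{enumerate}
\end{thm}

In part (ii) we have $\vartheta>\mu_1$ exactly when $\lambda>1/\psi(\mu_1)$, where $\psi(L)\in(0,\infty]$ means the limit from the right. Thus $1/\psi(\mu_1)$ is the critical value. In this generality it may be random and may depend on $N$. In the next section it converges to a constant.

\section{Examples}\label{sec:ex}

\subsection{Many small communities}

\begin{defn}[Small community model]\label{def:small}
Fix $r\ge1$, symmetric $r\times r$ matrices $A_*$ and $(s_{ab})$, and a unit vector $u_*\in\R^r$. Divide the vertices into $N/r$ communities, each with one vertex of every type $a\in\{1,\dots,r\}$. Let
\[
 M=I_{N/r}\otimes A_*+\lambda uu^T+H,\qquad u=\sqrt{r/N}\;\one_{N/r}\otimes u_* .
\]
We consider two kinds of noise, where $a,b$ denote the types of $i,j$.
\begin{itemize}
\item (Dense) $\E H_{ij}^2=s_{ab}/N$, and the moment bounds of Theorem \ref{thm:main}(iii) hold.
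\item (Sparse) $H_{ii}=0$ and $H_{ij}=(\chi_{ij}-p_{ab})/\sqrt d$, with independent $\chi_{ij}\sim\mathrm{Bernoulli}(p_{ab})$ for $i<j$. Here $p_{ab}=(s_{ab}+o(1))d/N$, all $s_{ab}>0$, $d=o(N)$ and $d/\log N\to\beta\in(0,\infty]$.
\end{itemize}
\end{defn}

The sparse model describes strong ties inside small groups and weak random ties across the network. The model of \cite{LL}, in which the proportion $N_1/N$ of the first community is fixed, is the dense model with $A_*=0$ and with the types divided into two classes in that proportion.

We take $S_{ij}=s_{ab}/N$. By uniqueness $G=I_{N/r}\otimes G_*$, where
\[
 G_*(z)^{-1}=z-A_*-\diag(\bar v(z)),\qquad \bar v_a(z):=\frac1r\sum_bs_{ab}g_b(z),\qquad g_b=(G_*)_{bb}.
\]
So $L$, $\psi=\langle u_*,G_*u_*\rangle$ and $\vartheta$ do not depend on $N$. In the sparse case, define
\begin{equation}\label{eq:rate}
\begin{split}
 \Lambda_a(\theta,z)&:=\frac1r\sum_bs_{ab}\big(e^{\theta g_b(z)}-1\big),\\
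 \mathcal I(z)&:=\min_{\varphi\in\R^r,\ \|\varphi\|=1}\ \sup_{\theta\ge0}\Big\{\theta\big(z-\langle\varphi,A_*\varphi\rangle\big)-\sum_a\Lambda_a(\theta\varphi_a^2,z)\Big\}.
\end{split}
\end{equation}
The function $\mathcal I$ extends continuously to $[L,\infty)$, where it is positive, strictly increasing and unbounded (Appendix \ref{app:ex}). Set $L_*:=\inf\{z>L:\beta\,\mathcal I(z)\ge1\}$ in the sparse case and $L_*:=L$ in the dense case.

\begin{thm}\label{thm:ex}
In the small community model, let $\lambda_c:=1/\psi(L_*)$, and let $v_1$ be a unit eigenvector for $\lambda_1$. Then $\lambda_k\to L_*$ for every fixed $k\ge2$, and $\lambda_1\to\max(\vartheta,L_*)$. Moreover:
\begin{itemize}
\item (Subcritical case) If $\lambda<\lambda_c$, then $\lambda_1-\lambda_2\to0$ and $\langle v_1,u\rangle^2\to0$.
\item (Supercritical case) If $\lambda>\lambda_c$, then
\[
 \lambda_1-\lambda_2\to\vartheta-L_*>0,\qquad \langle v_1,u\rangle^2\to-\frac1{\lambda^2\psi'(\vartheta)} .
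\]
\end{itemize}
The limits hold almost surely in the dense case and in probability in the sparse case. In the sparse case, $L_*>L$ if and only if $\beta<1/\mathcal I(L)$. For fixed $z\in(L,L_*)$, the number of eigenvalues above $z$ is then $N^{1-\beta\mathcal I(z)+o(1)}$ with probability tending to one.
\end{thm}

If $L_*>L$, then $\psi'(L_*)$ is finite, so the limiting overlap jumps from zero to a positive value at $\lambda_c$.

\subsection{Groups of vertices and single vertices}

Suppose that only one vertex of a community, of type $a$, has an atypical weighted degree $\sum_jH_{ij}^2g_j(z)$. The matrix $G_*^{-1}-te_ae_a^T$ becomes singular at $t=1/g_a$. Hence this vertex creates an eigenvalue at $z$ when its weighted degree reaches $\bar v_a+1/g_a$. The smallest large deviation cost of such an event is
\[
 \mathcal I_1(z):=\min_a\,\sup_{\theta\ge0}\big\{\theta\big(\bar v_a(z)+1/g_a(z)\big)-\Lambda_a(\theta,z)\big\}.
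\]
For $r=1$, $A_*=0$ and $s_{11}=1$, we get $L=2$ and $\mathcal I(2)=\mathcal I_1(2)=\log4-1$, in agreement with \cite{ADK,TY}. The equality $\mathcal I=\mathcal I_1$ fails when the mean couples the vertices.

\begin{prop}\label{prop:group}
If every row of $A_*$ has a nonzero off-diagonal entry, then $\mathcal I(z)<\mathcal I_1(z)$ for all $z\ge L$.
\end{prop}

For example, let $r=2$, $s_{ab}=1$ and $A_*=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Then $g_1=g_2=w/(w^2-1)$ with $z=w+g_1$. The edge is at $w=\sqrt3$, so $L=3\sqrt3/2$ and $g_1(L)=\sqrt3/2$. Put $h(x)=x\log x-x+1$. Taking $\varphi=(1,1)/\sqrt2$ in \eqref{eq:rate}, we find
\[
 \mathcal I(L)\le2h(3-2/\sqrt3)<0.571,\qquad \mathcal I_1(L)=h(7/3)>0.643 .
\]
Thus for $1.56\le\beta\le1.75$, with probability tending to one, no vertex has the degree $7d/3$ that it would need on its own. Nevertheless there are polynomially many outliers, and $\lambda_c$ is strictly larger than in the dense model.

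\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We first move the large entries into the thin part of the mean. We then subtract a diagonal matrix from the remaining noise, which removes its outliers, and estimate the resolvent of the corrected matrix. Finally we restore the diagonal matrix and count eigenvalues.

\subsection{Reduction to small entries}\label{sec:reduce}

Tightness of the row norms improves to a polynomial estimate at every scale.

\begin{lem}\label{lem:rows}
For every $t>0$ there are $\kappa,c>0$ such that, for large $N$, all but $2\sqrt N$ indices $i$ satisfy
\[
 \P\Big(\sum_jH_{ij}^2\,\one\big(H_{ij}^2>\kappa/\log N\big)>t\Big)\le N^{-c}.
\]
\end{lem}

\begin{proof}
Choose $C$ such that the maximum in \eqref{eq:tight} is at most $C$ with probability at least $1/2$. The sums $\sum_{j\ge i}H_{ij}^2$ are independent in $i$, so their probabilities of exceeding $C$ add up to at most $\log2$. The same holds for the sums over $j<i$. Hence all but $2\sqrt N$ rows satisfy $\P(\sum_jH_{ij}^2>2C)\le N^{-1/2}$. Fix such a row.

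Each $H_{ij}^2$ exceeds $\kappa/\log N$ with a probability $q_j\le K\log N/(\kappa N)$. The collection of values exceeding this level can therefore be coupled with a Poisson process $\Pi$ of the same intensity, with failure probability at most $\sum_jq_j^2\le N^{-1/2}$. Let $\Sigma$ be the sum of the points of $\Pi$, and fix an integer $k\ge2C/t$. Then $\P(\Sigma>kt)\le2N^{-1/2}$.

Color the points of $\Pi$ independently and uniformly with $k$ colors. The color classes are independent and identically distributed. If $\Sigma>t$, some set of at most $n:=1+(t/\kappa)\log N$ points has sum larger than $t$. All its points receive the first color with probability at least $k^{-n}$. Therefore
\[
 \big(k^{-n}\,\P(\Sigma>t)\big)^k\le\P(\Sigma>kt)\le2N^{-1/2}.
\]
This gives $\P(\Sigma>t)\le2kN^{(t\log k)/\kappa-1/(2k)}$, and we take $\kappa$ large.
\end{proof}

Fix $s>0$ and let $\pi_i=\sum_j\P(|H_{ij}|>s)\le K/s^2$. The lemma with $t=s^2$ gives $\sum_i(1-e^{-\pi_i})=o(N)$, and hence $\sum_i\pi_i=o(N)$. Letting $s$ decrease slowly with $N$ produces a cutoff satisfying \eqref{eq:cutoff}.

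\paragraph{The large entries.}
Let $P_{ij}=\P(|H_{ij}|>\eps)\le K/(\eps^2N)$. By \eqref{eq:cutoff}, the Hilbert--Schmidt norm $\|P\|_{\rm HS}$ tends to zero. The expected number of cycles in the graph of nonzero off-diagonal entries of $H^>$ is at most $\sum_{k\ge3}\Tr P^k\le\sum_{k\ge3}\|P\|_{\rm HS}^k$. So this graph is a forest with probability tending to one.

A matrix supported on a forest and on the diagonal has norm at most three times its largest row norm. Indeed, after orienting each edge towards a root, its off-diagonal part is $F+F^T$, where the columns of $F$ have disjoint supports.

For a constant $C$, put $\widehat H=H^>$ if the graph is a forest and all rows of $H^>$ have norm at most $C$, and put $\widehat H=0$ otherwise. Fix $t>0$ and recall that $\eps^2\log N\to\infty$. By Lemma \ref{lem:rows} and Markov's inequality, there is $c>0$ such that, with probability at least $1-N^{-c}$, at most $N^{1-c}$ rows of $\widehat H$ have norm above $\sqrt t$. Removing these rows and columns leaves a matrix of norm at most $3\sqrt t$. By the Borel--Cantelli lemma,
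\begin{equation}\label{eq:thinbig}
 \widehat H\text{ is almost surely thin along any subsequence }(N_l)\text{ with }N_l\ge2^l .
\end{equation}

\paragraph{The small entries.}
Obtain $H'$ from $H$ by replacing each entry of modulus above $\eps$ with an independent sample of $H_{ij}$ conditioned on $|H_{ij}|\le\eps$. Then $H'$ has independent entries and is independent of $H^>$. Also, $|H'_{ij}|$ is stochastically smaller than $|H_{ij}|$.

Let $X$ be the off-diagonal part of $H'-\E H'$. Its entries are independent and centered, with $|X_{ij}|\le2\eps$ and $\E X_{ij}^2\le K/N$. We have $\E H'_{ij}=-\E H^>_{ij}/(1-P_{ij})$ and $|\E H^>_{ij}|^2\le KP_{ij}/N$. Consequently
\begin{equation}\label{eq:HS}
 \E\|H'-H^\le\|_{\rm HS}^2+\|\E H'\|_{\rm HS}^2+\|\E H^>\|_{\rm HS}^2\le\frac{6K}N\sum_{i,j}P_{ij}\to0 .
\end{equation}
In particular, $\|X-H^\le\|\to0$ in probability.

We claim that for every $t>0$ there is $c>0$ such that, for large $N$ and all deterministic weights $|w_{ij}|\le1$,
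\begin{equation}\label{eq:P}
 \sum_i\P\Big(\Big|\sum_jw_{ij}(X_{ij}^2-S_{ij})\Big|>t\Big)\le N^{1-c}.
\end{equation}
Take a row covered by Lemma \ref{lem:rows}, and split each $(H'_{ij})^2$ according to whether it exceeds $\kappa/\log N$. By Bernstein's inequality, the weighted sum of the lower parts is within $t$ of its mean, except with probability $N^{-c'}$. The unweighted sum of the upper parts is at most $t$, except with probability $N^{-c}$. Its variance is at most $K\eps^2$, so its mean is at most $2t$ for large $N$. Thus
\[
 \Big|\sum_jw_{ij}\big((H'_{ij})^2-\E(H'_{ij})^2\big)\Big|\le4t
\]
outside an event of polynomially small probability. Uniformly in $i$, we also have $\sum_j|\E(H'_{ij})^2-S_{ij}|\to0$, and \eqref{eq:HS} gives
\[
 \sum_j|X_{ij}^2-(H'_{ij})^2|\le o(1)\Big(1+\sum_j(H'_{ij})^2\Big).
\]
The last sum is controlled by the case $w_{ij}=1$. Since $t$ is arbitrary, \eqref{eq:P} follows.

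\subsection{The corrected resolvent}

Let $\Omega$ be the event $\max_i\sum_jX_{ij}^2\le K$. We are free to enlarge $K$, so by \eqref{eq:tight} we can make $\liminf\P(\Omega)$ as close to one as we wish. We say that a statement \emph{holds on $\Omega$ with overwhelming probability} (w.o.p.) if the probability that $\Omega$ occurs and the statement fails is $O(N^{-D})$ for every $D$. We write $Z=o_\Omega(1)$ if, for each $\eta>0$, the bound $\|Z\|\le\eta$ holds on $\Omega$ w.o.p.

For a matrix $W$ and a vector $w$, set
\[
 \D[W]:=\diag\Big(\sum_jX_{ij}^2W_{jj}\Big)_i,\qquad Y_w:=\diag\Big(\sum_j(X_{ij}^2-S_{ij})w_j\Big)_i .
\]
On $\Omega$ we have $\|Y_w\|\le2K\|w\|_\infty$. A \emph{test matrix} is a matrix $Q=Q_0+Y_w$, where $Q_0$ is thin and $w$ is real and deterministic with $\|w\|_\infty$ bounded. Note that a test matrix depends on $X$. The next two results are proved in Appendix \ref{app:noise}.

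\begin{prop}\label{prop:barrier}
Let $G\succ0$ be any deterministic matrix of bounded norm, and let $\delta>0$. Then $G^{-1}+\D[G]-X\succeq-\delta$ on $\Omega$ w.o.p.
\end{prop}

Applying this to $\pm X$ with $G=I$ shows that $\|X\|\le K+2$ on $\Omega$ w.o.p.

\begin{lem}\label{lem:expand}
Let $G$ be deterministic of bounded norm, with diagonal $g$, and let $T=A_0+X-Y_g$. For every test matrix $Q$ and every fixed $k\ge0$,
\[
 QT^kXGQ=\sum_{l=0}^{k-1}QT^l\,\D[T^{k-1-l}]\,GQ+o_\Omega(1).
\]
\end{lem}

From now on $G=G(z)$ is the solution of \eqref{eq:dyson}. We define
\begin{equation}\label{eq:B}
 B(z):=G(z)^{-1}+\D[G(z)]-X=z-A_0-X+Y_{g(z)} .
\end{equation}

\begin{prop}\label{prop:res}
Fix $\zeta>0$ and let $z=L+\zeta$. There is $c>0$ such that $B(z)\succeq c$ on $\Omega$ w.o.p. For every test matrix $Q$,
\begin{equation}\label{eq:iso}
 Q\big(B(z)^{-1}-G(z)\big)Q=o_\Omega(1).
\end{equation}
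\end{prop}

\begin{proof}
Call $\zeta$ \emph{good} if $B(L+\zeta)\succ0$ on $\Omega$ w.o.p.\ and \eqref{eq:iso} holds for all test matrices.

\emph{Step 1: large $\zeta$ are good.} We have $B(z)=z-T$, with $T$ as in Lemma \ref{lem:expand}. For $\zeta\ge1$, $\|T\|\le C_0$ on $\Omega$ w.o.p., where $C_0$ does not depend on $\zeta$. If $z\ge2C_0$, then $B(z)\succ0$, and $R:=B(z)^{-1}=\sum_kz^{-k-1}T^k$ converges geometrically. Summing Lemma \ref{lem:expand} gives
\[
 QRXGQ=QR\,\D[R]\,GQ+o_\Omega(1).
\]
By \eqref{eq:B}, $R-G=R(X-\D[G])G$. Therefore
\begin{equation}\label{eq:self}
 Q(R-G)Q=QR\,\D[R-G]\,GQ+o_\Omega(1).
\end{equation}
Take $Q=e_ie_i^T$. Since $i=i_N$ is an arbitrary sequence, the probability bounds are uniform in $i$. A union bound shows that $\xi:=\max_i|R_{ii}-g_i|$ satisfies $\xi\le K\|R\|\|G\|\xi+o_\Omega(1)$. For large $\zeta$ the coefficient is at most $1/2$, so
\begin{equation}\label{eq:diag}
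 \max_i|R_{ii}-g_i|=o_\Omega(1).
\end{equation}
Inserting this in \eqref{eq:self} proves \eqref{eq:iso}.

\emph{Step 2: a uniform lower bound.} Fix $\delta>0$, and let $\zeta\ge2\delta$ be good. Put $w=g(L+\delta)-g(z)$, so that $\|w\|_\infty\le1/\delta$. Proposition \ref{prop:barrier} gives $B(L+\delta)\succeq-\delta/4$ on $\Omega$ w.o.p. Using $y\le\delta/4+y^2/\delta$, we obtain
\[
 B(z)=B(L+\delta)+\zeta-\delta-Y_w\succeq\delta/2-Y_w^2/\delta .
\]
By \eqref{eq:iso} with $Q=Y_w$, we have $\|Y_wB(z)^{-1}Y_w\|\le C_\delta$ on $\Omega$ w.o.p. As $B(z)\succ0$, this means $Y_w^2\preceq C_\delta B(z)$. The two inequalities give $B(z)\succeq c_\delta$, where $c_\delta>0$ does not depend on $\zeta$.

\emph{Step 3: continuation.} On $\re\zeta\ge\delta$, the function $G(L+\zeta)$ is holomorphic with $\|G\|\le\delta^{-1}$ and $\|G'\|\le\delta^{-2}$. So on $\Omega$ the function $B(L+\zeta)$ is Lipschitz there, with some constant $C'_\delta$. Let $r_0=\min(\delta,c_\delta/(2C'_\delta))$.

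Suppose that all points of $[\zeta_1,\infty)$ are good, where $\zeta_1\ge2\delta$. By Step 2, on $\Omega$ w.o.p., $\|B^{-1}\|\le2/c_\delta$ on the disc $|\zeta-\zeta_1|<r_0$, and $B\succ0$ at its real points. For a fixed test matrix, $Q(B^{-1}-G)Q$ is then holomorphic on the disc and bounded by a constant $C$.

By Montel's theorem and the identity theorem, for each $\eta>0$ there are $\eta'>0$ and a finite subset of $[\zeta_1,\zeta_1+r_0)$ with the following property. Any holomorphic function bounded by $C$ on the disc and by $\eta'$ on this subset is bounded by $\eta$ for $|\zeta-\zeta_1|\le r_0/2$. We apply this to $\langle x,Q(B^{-1}-G)Qy\rangle$ for all unit vectors $x,y$. It follows that all points of $[\zeta_1-r_0/2,\infty)$ are good.

After finitely many repetitions, every $\zeta\ge2\delta$ is good. Since $\delta$ is arbitrary, Step 2 completes the proof.
\end{proof}

\subsection{Counting the eigenvalues}\label{sec:finish}

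Let $A$ be thin, and set
\[
 M^\circ=A_0+A+X,\qquad \Delta^\circ(z)=z-A_0-A-\D[G(z)].
\]
Fix $\zeta>0$ and $z=L+\zeta$. With the test matrix $W=A+Y_{g(z)}$,
\begin{equation}\label{eq:BS}
 z-M^\circ=B-W,\qquad \Delta^\circ(z)=G^{-1}-W .
\end{equation}
Following the Birman--Schwinger principle, we compare $B^{-1/2}WB^{-1/2}$ with $G^{1/2}WG^{1/2}$.

Write $W=|W|^{1/2}\Theta|W|^{1/2}$, where $\Theta$ is the sign of $W$, taken to be $1$ on the kernel. Let $Z_1=|W|^{1/2}B^{-1}|W|^{1/2}$ and $Z_2=|W|^{1/2}G|W|^{1/2}$. By polar decomposition, our two matrices are orthogonally similar to $Z_1^{1/2}\Theta Z_1^{1/2}$ and $Z_2^{1/2}\Theta Z_2^{1/2}$. With $E=B^{-1}-G$, the matrix $(Z_1-Z_2)^2$ has the same spectrum as $(E|W|)^2$. Proposition \ref{prop:res} thus gives
\[
 \|Z_1^{1/2}-Z_2^{1/2}\|^4\le\|Z_1-Z_2\|^2\le\|E\|\,\|WEW\|=o_\Omega(1).
\]
By Weyl's inequality, the ordered eigenvalues of the two matrices differ uniformly by $o_\Omega(1)$.

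Now $n_-(B-W)$ is the number of eigenvalues of $B^{-1/2}WB^{-1/2}$ above $1$. Likewise, $n_-(yG^{-1}-W)$ is the number of eigenvalues of $G^{1/2}WG^{1/2}$ above $y$. The norm of $G^{-1}$ is bounded by \eqref{eq:dyson}. Taking $y$ close to $1$, we conclude that for every $\eta>0$, on $\Omega$ w.o.p.,
\begin{equation}\label{eq:count}
 n_-(\Delta^\circ(z)+\eta)\le n_-(z-M^\circ)\le n_-(\Delta^\circ(z)-\eta).
\end{equation}

\paragraph{Proof of (i).}
It suffices to work along subsequences as in \eqref{eq:thinbig}. Since $\widehat H$ is independent of $X$, we may condition on it and apply \eqref{eq:count} with $A=A_1+\widehat H$. We then let the constants in the definitions of $\widehat H$ and $\Omega$ grow. This shows that \eqref{eq:count} holds for $A=A_1+H^>$ with probability tending to one, and that $\|M^\circ\|$ is tight.

For this $A$, \eqref{eq:tight} and \eqref{eq:HS} show that $\|M-M^\circ\|$ and $\|\Delta(z)-\Delta^\circ(z)\|$ tend to zero in probability. Write $n(z)=n_-(\Delta(z))$. By \eqref{eq:slope}, for fixed $0<\eta<\zeta$ and with probability tending to one,
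\[
 n(z+\eta)\le\#\{k:\lambda_k(M^\circ)>z\}\le n(z-\eta).
\]
Hence, for all $k$ at once, $\lambda_k(M^\circ)>z$ implies $\nu_k\ge z-\eta$, and $\lambda_k(M^\circ)\le z$ implies $\nu_k\le z+\eta$. Use this at $z=L+2\eta j$ for $1\le j\le j_0$. By tightness, we can choose $j_0$ so that the last point exceeds $\|M^\circ\|$ with probability close to one. On these events $|\max(\lambda_k(M^\circ),L)-\nu_k|\le3\eta$ for all $k$. This proves (i).

\paragraph{Proof of (ii).}
We have $\Delta(z)=G^{-1}-W_0-\lambda uu^T$, where
\[
 W_0=H^>+\diag\Big(\sum_j\big((H^\le_{ij})^2-S_{ij}\big)g_j(z)\Big)_i .
\]
The entries of the diagonal term have mean $o(1)$ and variance $O(\eps^2)$, uniformly in $i$. For a deterministic unit vector $x$,
\[
 \E\|H^>x\|^2\le\max_j\sum_i\E(H^>_{ij})^2+\|\E H^>\|^2\to0 .
\]
Thus $\|W_0Gu\|\to0$ in probability.

Let $W'=G^{1/2}W_0G^{1/2}$ and $v=\psi(z)^{-1/2}G^{1/2}u$. Then $\|W'v\|\to0$, so $W'$ is within $o(1)$ of its compression to $v^\perp$. Up to $o(1)$, the spectrum of $W'+\lambda\psi(z)vv^T$ is therefore that of $W'$, with one eigenvalue $0$ replaced by $\lambda\psi(z)$. The number of its eigenvalues above $1$ is $n(z)$. Put
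\[
 \tilde n(z):=n_-(G^{-1}-W_0)+n_-(G^{-1}-\lambda uu^T).
\]
This counts the numbers $\mu_1,\dots,\mu_N,\vartheta$ above $z$. Arguing as for \eqref{eq:count} and using both inequalities in \eqref{eq:slope}, we get $\tilde n(z+\eta)\le n(z)\le\tilde n(z-\eta)$ with probability tending to one. The grid argument above proves (ii).

\paragraph{Proof of (iii).}
Under the moment bounds, $H^>=0$ with probability $1-O(N^{-D})$ for every $D$. On this event $\|X-H\|\le\eps+2\|\E H'\|\to0$. By Rosenthal's inequality and a union bound, the events $\Omega$ (with $K$ enlarged) and $\|W_0\|\le\eta$ also have probability $1-O(N^{-D})$. So every exceptional event above has summable probability, and no subsequence is needed. Finally, $G^{-1}-W_0\succeq\zeta-\|W_0\|$ shows that $\mu_1-L\to0$. \qed

\paragraph{Necessity of \eqref{eq:tight}.}
The proof of (i) shows that \eqref{eq:tight} makes $\|M\|$ tight. For the converse, divide the vertices into sets $V_1,V_2$ by independent fair coins. Choose $i\in V_1$ whose row, restricted to $V_2$, has the largest norm, and call this restricted row $y$. Given $H$, with probability at least $1/4$ we have $\|y\|^2\ge\frac12\max_l\sum_{j\ne l}H_{lj}^2$. If $y\neq0$, the unit vector $(e_i+y/\|y\|)/\sqrt2$ gives
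\[
 \lambda_1(H)\ge\|y\|+\frac{H_{ii}}2+\frac{\langle y,Hy\rangle}{2\|y\|^2}.
\]
The last term is centered with variance $O(1/N)$, because $y$ is independent of the entries inside $V_2$. Also $\E\max_lH_{ll}^2\le K$. Hence tightness of $\lambda_1$ implies \eqref{eq:tight}.

\section{Conclusion and Future Works}\label{sec:concl}

We have located the eigenvalues above the bulk for every GSBM with a bounded mean, variances $O(1/N)$ and a tight largest eigenvalue. The small entries of the noise act through a diagonal potential. When the mean has large rank, it couples the values of this potential, and this can move the phase transition.

Our argument gives no rate of convergence and no fluctuations. It relies on positivity above the top edge, so it does not treat interior gaps of the bulk. Band matrices and non-symmetric matrices are also outside its scope.

\begin{appendices}

\section{Estimates for the noise}\label{app:noise}

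\subsection{Preliminaries}

We use two Bennett-type inequalities. If $Z$ is a sum of independent centered symmetric matrices $Z_l$ with $\|Z_l\|\le b$ and $\|\sum_l\E Z_l^2\|\le v$, then by \cite[Theorem 6.1]{Tro},
\begin{equation}\label{eq:bennett}
 \P(\|Z\|\ge t)\le2N\Big(\frac{\mathrm ev}{bt}\Big)^{t/b}.
\end{equation}
For a real martingale started at zero, with increments bounded by $b$ and total conditional variance at most $v$, the maximum modulus satisfies the same bound without the factor $N$ \cite[Theorem 1.6]{Fre}.

For a pair $e=\{i,j\}$ with $i\ne j$, write $X_e=X_{ij}$ and $S_e=S_{ij}$. Let $J_e=E_{ij}+E_{ji}$ and $I_e=E_{ii}+E_{jj}$, where the $E_{ij}$ are the matrix units. Then
\[
 J_eWJ_e=W_{jj}E_{ii}+W_{ii}E_{jj}+W_{ij}J_e .
\]
Summing over $e$, we get for $W\succeq0$ that
\begin{equation}\label{eq:JWJ}
 \sum_eJ_eWJ_e=(\Tr W)I+W-2\diag(W_{ii})\preceq2(\Tr W)I .
\end{equation}
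On $\Omega$, the matrix $(X_{ij}^2W_{ij})$ has absolute row sums at most $2\eps\sqrt K\|W\|$. So for every symmetric $W$,
\begin{equation}\label{eq:XJWJ}
 \Big\|\sum_eX_e^2J_eWJ_e-\D[W]\Big\|\le2\eps\sqrt K\,\|W\|\qquad\text{on }\Omega .
\end{equation}

Let $\Pi$ be a deterministic orthogonal projection of rank at most $N^{1-c}$. By \eqref{eq:JWJ}, the sum $\Pi X\Pi=\sum_eX_e\Pi J_e\Pi$ satisfies \eqref{eq:bennett} with $b=2\eps$ and $v=2KN^{-c}$. For fixed $t>0$ and large $N$, this gives
\begin{equation}\label{eq:compress}
 \P(\|\Pi X\Pi\|\ge t)\le2N^{1-ct/(4\eps)},
\end{equation}
which is $O(N^{-D})$ for every $D$.

\subsection{Proof of Proposition \ref{prop:barrier}}

We reveal the entries in random order and keep the matrix positive at every step. Fix an integer $p>16$. Constants $C$ may depend on $K$, $\delta$, $p$ and the bound on $\|G\|$. Set
\[
 m=\binom N2,\qquad \ell=\sqrt\eps\log N,\qquad n_*=\lceil m\ell\rceil,\qquad \rho=\delta/n_* .
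\]
Draw pairs $e_1,\dots,e_{n_*}$ uniformly, independently of each other and of $X$. Let $x_n=X_{e_n}$ if $e_n$ has not appeared before, and $x_n=0$ otherwise. Given the past and $e_{n+1}$, the variable $x_{n+1}$ is centered with variance at most $K/N$.

Start from $B_0=G^{-1}$ and $F_0=0$. With $R_n=B_n^{-1}$, $e=e_{n+1}$ and $x=x_{n+1}$, define
\[
 U=-xJ_e+x^2(J_eGJ_e+\delta I_e),\qquad B_{n+1}=B_n+U+\rho I,\qquad F_{n+1}=F_n+xR_nJ_eR_n .
\]
We stop at the first time $\tau$ at which $n=n_*$, or $\Tr R_n^p>N^{p/8}$, or some entry of $F_n$ exceeds $\delta/8$ in modulus.

\emph{Step 1: a pathwise bound.} We show by induction that, for large $N$ and $n\le\tau$,
\begin{equation}\label{eq:path}
 B_n\succ0,\qquad R_n+\rho\sum_{l=1}^nR_l^2\preceq G+F_n .
\end{equation}
Assume this for some $n<\tau$, and write $R=R_n$. Then all entries of $R$ are bounded by $C$, and $J_e(R-G)J_e\preceq(\delta/4)I_e$. Since $\|R^{1/2}UR^{1/2}\|\le\|U\|\|I_eRI_e\|\le C\eps$, the matrix $B_n+U$ is positive definite. Its inverse is $\widetilde R=R+R\Gamma R$, where $\Gamma=-U(I+I_eRI_eU)^{-1}$ is supported on $e\times e$. Expanding in $x$,
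\begin{equation}\label{eq:Gamma}
 \Gamma=xJ_e+x^2\big(J_e(R-G)J_e-\delta I_e\big)+O(|x|^3)\preceq xJ_e-\frac\delta2x^2I_e .
\end{equation}
Thus $\widetilde R\preceq R+xRJ_eR$. Moreover $\widetilde R-R_{n+1}=\rho\widetilde RR_{n+1}\succeq\rho R_{n+1}^2$. This proves \eqref{eq:path} for $n+1$. Taking the trace at $n=\tau-1$, we also obtain
\begin{equation}\label{eq:sumR2}
 \sum_{n<\tau}\Tr R_n^2\le CNn_* .
\end{equation}

\emph{Step 2: the entries of $F_n$.} Each entry of the stopped process $F_n$ is a martingale with increments at most $C\eps$. Before $\tau$ we have $\|R_n\|\le N^{1/8}$. By \eqref{eq:JWJ} applied to a matrix of rank one, each increment has conditional variance at most $2K\|R_n\|^4/(Nm)$. The total is at most $N^{-1/3}$ for large $N$. By Freedman's inequality and a union bound, the probability that an entry of $F_\tau$ exceeds $\delta/8$ in modulus is at most $2N^{2-c/\eps}$.

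\emph{Step 3: the potential.} Let $n<\tau$ and $t_q=\Tr(I_eR^q)$. In the expansion of $\Tr(R+R\Gamma R)^p$, a term with $l\ge1$ factors $\Gamma$ has the form
\[
 \Tr(\Gamma R^{q_1}\cdots\Gamma R^{q_l}),\qquad q_i\ge2,\quad \sum_i(q_i-1)=p .
\]
By H\"older's inequality, $t_q\le t_1^{1-(q-1)/p}t_{p+1}^{(q-1)/p}$. Hence $\prod_it_{q_i}\le t_1^{l-1}t_{p+1}\le Ct_{p+1}$. The terms with $l\ge3$ therefore contribute $O(|x|^3t_{p+1})$. In the terms with $l=2$, we may replace $\Gamma$ by $xJ_e$ with an error of the same size. For $l=1$ we use \eqref{eq:Gamma}. Altogether,
\begin{align*}
 \Tr R_{n+1}^p\le\Tr\widetilde R^p\le{}&\Tr R^p+px\Tr(J_eR^{p+1})-\Big(\frac{p\delta}2-C\eps\Big)x^2t_{p+1}\\
 &+Cx^2\sum_{q=2}^p\Tr(J_eR^qJ_eR^{p+2-q}).
\end{align*}
The second term on the right is centered, the third is nonpositive, and the traces in the last sum are nonnegative. We average over $x$ and $e$, and use \eqref{eq:JWJ} together with $\Tr R^q\Tr R^{p+2-q}\le\Tr R^2\Tr R^p$. This gives
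\[
 \E\big[\Tr R_{n+1}^p\,\big|\,\text{past}\big]\le\Big(1+\frac{C\Tr R_n^2}{Nm}\Big)\Tr R_n^p .
\]
So $\Tr R_n^p$, divided by the product of the earlier factors in parentheses, is a supermartingale up to $\tau$. By \eqref{eq:sumR2}, this product is at most $\mathrm e^{C\ell}=N^{C\sqrt\eps}\le N$. Hence $\E\Tr R_\tau^p\le CN^2$. Markov's inequality and Step 2 yield $\P(\tau<n_*)\le CN^{2-p/8}$.

\emph{Step 4: the pairs never drawn.} Any $k$ given pairs are all missed with probability at most $\mathrm e^{-k\ell}$. Take $k=\lceil N\mathrm e^{-\ell/2}\rceil$. The probability that some vertex lies in $k$ missed pairs is at most $N\binom Nk\mathrm e^{-k\ell}\le N\mathrm e^{k(1-\ell/2)}$, which is $O(N^{-D})$ for every $D$.

Condition on draws for which no vertex does, and let $X^{\rm rem}$ be the part of $X$ on the missed pairs. It satisfies \eqref{eq:bennett} with $b=2\eps$ and $v=2K\mathrm e^{-\ell/2}$. Since $\ell\gg\log(1/\eps)$, we get
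\[
 \P(\|X^{\rm rem}\|\ge\delta)\le2N^{1-\delta/(8\sqrt\eps)} .
\]

If $\tau=n_*$, then $B_{n_*}\succ0$. Adding the positive semidefinite terms $X_e^2(J_eGJ_e+\delta I_e)$ for the missed pairs gives
\[
 G^{-1}+\delta+\sum_eX_e^2(J_eGJ_e+\delta I_e)-X+X^{\rm rem}\succ0 .
\]
On $\Omega$, \eqref{eq:XJWJ} now implies $G^{-1}+\D[G]-X\succeq-(K+3)\delta$. Since $\delta$ and $p$ are arbitrary, the proposition follows. \qed

The bounds in this proof and in \eqref{eq:compress} depend on the law of $X$ only through $K$ and $\eps$.

\subsection{Proof of Lemma \ref{lem:expand}}

Write $Q=Q_0+Y_w$. For $e=\{i,j\}$, let $y_e(w)=(X_e^2-S_e)(w_jE_{ii}+w_iE_{jj})$. For a family $\sigma=(\sigma_e)$ of zeros and ones, define
\[
 X^\sigma=\sum_e\sigma_eX_eJ_e,\qquad Y_w^\sigma=-\diag(S_{ii}w_i)+\sum_e\sigma_ey_e(w).
\]
Let $Q^\sigma=Q_0+Y_w^\sigma$, $T^\sigma=A_0+X^\sigma-Y_g^\sigma$, and
\[
 \Psi(\sigma)=Q^\sigma(T^\sigma)^k(X-X^\sigma)\,G\,Q^\sigma .
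\]

\emph{Step 1: $\Psi(\sigma)=o_\Omega(1)$, with bounds uniform in deterministic $\sigma$.} By Proposition \ref{prop:barrier}, applied to $X^\sigma$ and to $X-X^\sigma$, every factor has bounded norm on $\Omega$ w.o.p.

Fix $t>0$. Apart from a term $O(1/N)$, the $i$-th entry of $Y_w^\sigma$ is a sum over $j>i$ plus a sum over $j<i$. The sums of each kind are independent in $i$. By \eqref{eq:P} and Chernoff's bound, at most $N^{1-c}$ entries exceed $t$ in modulus, w.o.p. Since $Q_0$ is thin, $Q^\sigma$ is then within $2t$ of a matrix $\widetilde Q$ of rank at most $N^{1-c'}$ that is determined by $X^\sigma$. Replacing $Q^\sigma$ by $\widetilde Q$ changes $\Psi(\sigma)$ by $O(t)$.

Now condition on $X^\sigma$. Apply \eqref{eq:compress} to the independent matrix $X-X^\sigma$, with $\Pi$ the projection onto the sum of the ranges of $(T^\sigma)^k\widetilde Q$ and $G\widetilde Q$. This gives $\|\Psi(\sigma)\|\le Ct$ on $\Omega$ w.o.p.

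\emph{Step 2: interpolation.} Let $f(\theta)$ be the average of $\Psi(\sigma)$ over independent $\sigma_e\sim\mathrm{Bernoulli}(\theta)$, with $X$ fixed. We always have $\|\Psi(\sigma)\|\le N^C$, so
\[
 \|f(\theta)\|\le\eta+N^C\,\P_\sigma(\|\Psi(\sigma)\|>\eta).
\]
Step 1, Fubini's theorem and Markov's inequality give $f(\theta)=o_\Omega(1)$ for each $\theta\in[0,1]$.

As $\Psi$ has degree at most $k+3$ in $\sigma$, the function $f$ is a polynomial of degree at most $k+3$. Interpolation at $k+4$ fixed points gives $f'(1)=o_\Omega(1)$. Since $\Psi$ vanishes when all $\sigma_e=1$, the quantity $-f'(1)$ is the sum of $\Psi$ over the families with exactly one zero. Thus
\begin{equation}\label{eq:cavity}
 \sum_e\big(Q-y_e(w)\big)\big(T-X_eJ_e+y_e(g)\big)^kX_eJ_e\,G\,\big(Q-y_e(w)\big)=o_\Omega(1).
\end{equation}

\emph{Step 3: expansion.} Multiply out the product in \eqref{eq:cavity}. The terms that contain no $y_e$ and at most two factors $X_eJ_e$ add up to
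\[
 QT^kXGQ-\sum_{l=0}^{k-1}QT^l\Big(\sum_eX_e^2J_eT^{k-1-l}J_e\Big)GQ .
\]
By \eqref{eq:XJWJ}, the inner sum equals $\D[T^{k-1-l}]+o_\Omega(1)$.

In each of the finitely many other terms, group together everything from the first to the last factor that depends on $e$. The term becomes $W_1(\sum_e\Gamma_e)W_2$. Here $W_1,W_2$ are bounded and do not depend on $e$, and $\Gamma_e$ is supported on $e\times e$; these matrices need not be symmetric. Each $\Gamma_e$ contains $X_eJ_e$, and in addition either some $y_e$ or two more factors $X_eJ_e$. So $\|\Gamma_e\|\le C\eps(X_e^2+S_e)$. By the Cauchy--Schwarz inequality,
\[
 \Big\|\sum_e\Gamma_e\Big\|\le\max_i\sum_{e\ni i}\|\Gamma_e\|\le C\eps
\]
on $\Omega$ w.o.p. This proves the lemma. \qed

\section{Analysis of the small community model}\label{app:ex}

\subsection{The rate function}

Consider the sparse case. The diagonal of $G_*(z)^{-1}$ is positive and all $s_{ab}>0$, so $g(z)$ stays bounded as $z\downarrow L$. Hence $G_*$ extends continuously to $L$, and it is positive definite there.

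Let $\mathcal J(y,z)$ be the min-sup in \eqref{eq:rate} with $z-\langle\varphi,A_*\varphi\rangle$ replaced by $y-\langle\varphi,A_*\varphi\rangle$. Then $\mathcal I(z)=\mathcal J(z,z)$. Since $\max_a\varphi_a^2\ge1/r$, the sum $\sum_a\Lambda_a(\theta\varphi_a^2,z)$ grows exponentially in $\theta$, uniformly in $\varphi$. The maximizing $\theta$ is therefore locally bounded, and $\mathcal J$ is continuous.

At $y=z$, the derivative of the expression in braces at $\theta=0$ is $\langle\varphi,G_*^{-1}\varphi\rangle>0$. So the maximizing $\theta$ is positive, and $\mathcal I>0$. For $\theta\ge0$ the functions $\Lambda_a$ are nonincreasing in $z$, so $\mathcal I$ is strictly increasing. Taking $\theta=1$ shows that it is unbounded.

\begin{proof}[Proof of Proposition \ref{prop:group}]
Let $a$ attain the minimum in $\mathcal I_1(z)$, and let $\varphi=G_*e_a/\|G_*e_a\|$. By assumption $e_a$ is not an eigenvector of $G_*^{-1}$, so $\varphi_b\ne0$ for some $b\ne a$. Since $\langle\varphi,G_*^{-1}\varphi\rangle=\varphi_a^2/g_a$, the expression in braces in \eqref{eq:rate} equals
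\[
 \theta\varphi_a^2(\bar v_a+1/g_a)-\Lambda_a(\theta\varphi_a^2,z)-\sum_{b\ne a}\big(\Lambda_b(\theta\varphi_b^2,z)-\theta\varphi_b^2\bar v_b\big).
\]
The first two terms add up to at most $\mathcal I_1(z)$. The last sum is strictly positive at the maximizer $\theta>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ex}}

Take $\eps=(\log N)^{-1/4}$. In the sparse case $H^>=0$ for large $N$, and by Bernstein's inequality all row norms are bounded by a constant with probability tending to one. Thus Theorem \ref{thm:main}(ii) applies in both cases.

\emph{The numbers $\mu_k$.} We show that $\mu_k\to L_*$ for each fixed $k$. In the dense case this is Theorem \ref{thm:main}(iii). If $\beta=\infty$, Bernstein's inequality gives $\|W_0\|\to0$, and the same argument applies.

Let $\beta<\infty$ and fix $z>L$. For $\lambda=0$, the matrix $\Delta(z)$ is block diagonal. Up to an error that tends to zero in probability, uniformly over the communities, its blocks are $z-A_*-\diag(Z)$. Here
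\[
 Z_a=\frac1d\sum_j\chi_{ij}g_j(z),
\]
where $i$ is the vertex of type $a$ in the community and $j$ runs over the other communities. The variables $Z_1,\dots,Z_r$ are independent, and $d^{-1}\log\E e^{d\theta Z_a}\to\Lambda_a(\theta,z)$ for all real $\theta$.

These limits are finite and smooth. By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, $Z$ and its linear functionals satisfy large deviation principles with speed $d$, and the rates are the Legendre transforms of the limiting log-moment generating functions. For $y$ near $z$, it follows that
\begin{equation}\label{eq:LD}
 \P\big(\lambda_{\max}(A_*+\diag Z)>y\big)=\exp\big(-d\,\mathcal J(y,z)+o(d)\big).
\end{equation}
For the lower bound, apply the theorem to $\sum_a\varphi_a^2Z_a$ with a minimizing $\varphi$. For the upper bound, note that every $x\in\R^r$ with $\lambda_{\max}(A_*+\diag x)\ge y$ satisfies $\sum_a\varphi_a^2x_a\ge y-\langle\varphi,A_*\varphi\rangle$ for some unit $\varphi$. Its rate is therefore at least $\mathcal J(y,z)$.

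Let $U(y)$ be the number of communities for which the event in \eqref{eq:LD} occurs. Then $\E U(y)=N^{1-\beta\mathcal J(y,z)+o(1)}$. Deleting an edge changes $U(y)$ by at most two, and only if one of the two communities it meets is counted in $U(y)$. After the deletion that community is still counted in $U(y-C/d)$, and this event is independent of the edge. The Efron--Stein inequality thus gives
\[
 \operatorname{Var}U(y)\le Cd\;\E U(y-C/d)=N^{o(1)}\,\E U(y).
\]
For small $\eta>0$ we have $U(z+\eta)\le n_-(\Delta(z))\le rU(z-\eta)$ with probability tending to one. By the inequalities of Markov and Chebyshev and the continuity of $\mathcal J$, with probability tending to one,
\[
 n_-(\Delta(z))=\begin{cases}0&\text{if }\beta\,\mathcal I(z)>1,\\ N^{1-\beta\mathcal I(z)+o(1)}&\text{if }\beta\,\mathcal I(z)<1.\end{cases}
\]
Hence $\mu_k\to L_*$. Theorem \ref{thm:main}(ii) now gives the stated number of eigenvalues above $z$, and the stated limits for $\max(\lambda_k,L)$.

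\emph{The lower bound at $L$.} Let $z$ be large. The matrix $W$ in \eqref{eq:BS} satisfies $N^{-1}\Tr|W|=o_\Omega(1)$, by Step 1 in the proof of Lemma \ref{lem:expand}. So \eqref{eq:diag} and the resolvent identity give
\[
 N^{-1}\Tr(z-M)^{-1}\to r^{-1}\Tr G_*(z),
\]
almost surely in the dense case and in probability in the sparse case. Since $\|M\|$ is bounded, the empirical spectral distribution converges to the measure with this transform. The support of that measure has maximum $L$. Thus $\lambda_k\ge L-o(1)$ for fixed $k$, and $\max(\lambda_k,L)$ may be replaced by $\lambda_k$.

\emph{The overlap.} Regard $\lambda_1$ as a function of $\lambda$, with $H$ fixed. The variational principle gives
\[
 \lambda_1(\lambda+t)\ge\lambda_1(\lambda)+t\langle v_1,u\rangle^2
\]
for $t$ of either sign. Let $N\to\infty$ and then $t\to0$. For $\lambda\ne\lambda_c$, the overlap converges to the derivative of $\max(\vartheta(\lambda),L_*)$. This derivative is zero below $\lambda_c$. Above $\lambda_c$, differentiating $\lambda\psi(\vartheta)=1$ shows that it equals $-1/(\lambda^2\psi'(\vartheta))$. \qed

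\end{appendices}

\end{document}
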